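\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotic independence in total variation from polynomial data of growing dimension, with an application to the quartic variation of the stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $1\le d<p$. Let $F$ belong to the $p$th Wiener chaos, with unit variance and fourth cumulant $\kappa$, and let $\Y$ consist of $m$ arbitrary Wiener polynomials of degree at most $d$. We prove that the law of $(F,\Y)$ is close in total variation to the product of the standard normal law and the law of $\Y$ whenever $m\log^{8}(2m)\,\kappa^{(p-d)/(p-1)}$ is small. Nothing is assumed about the size, the covariance or the Malliavin matrix of $\Y$. For data of any fixed degree, a similar bound holds on average over a family of orthogonal, nearly Gaussian multiple integrals. Both results follow from a Stein--Malliavin inequality in which the data appear only through their number and their degree. We apply it to the quartic variation estimator of the viscosity in the semilinear stochastic heat equation with additive noise, conditioned on a growing number of polynomial statistics of the solution.
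\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60H07, 60F05, 60H15, 14P10.

\section{Introduction}

The Stein--Malliavin method \cite{NP} bounds the distance from a Wiener functional $F$ to $Z\sim N(0,1)$. Pimentel \cite{Pi} and Tudor \cite{T1} extended it so that it also detects independence from a random vector $\Y=(Y_1,\dots,Y_m)$. If $F$ is centered and $F,Y_j\in\mathbb D^{1,2}$, then \cite[Theorem 1]{T1} gives, for the Wasserstein distance,
\begin{equation}\label{tudor}
d_W\big(\PP_{(F,\Y)},\PP_Z\otimes\PP_{\Y}\big)\le C\Big(\E\big|1-\langle D(-L)^{-1}F,DF\rangle\big|+\sum_{j=1}^m\E\big|\langle D(-L)^{-1}F,DY_j\rangle\big|\Big).
\end{equation}
One conclusion of this theory is that an asymptotically normal sequence in the $p$th chaos is asymptotically independent of every sequence of vectors of fixed dimension which converges in law and has components in chaoses of lower order. See \cite{T1} and \cite[Proposition 1]{T2}, and \cite{NR,NNPe,HMP} for related criteria.

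C\^impean, Nachit and Tudor \cite{CNT} let the dimension grow. They consider the estimator of the viscosity in the semilinear stochastic heat equation which is built from the quartic variation of $N$ observations. Their question is how many of these observations can be revealed without affecting the law of the estimation error. They state Wasserstein independence of the renormalized quartic variation from $o(N)$ observations in the linear case, and from $o(N^\gamma)$ observations, $\gamma<1$, in the semilinear case. For the Kolmogorov distance they treat $o(\sqrt N)$ observations in the linear case.

Behind this lies a general question: \emph{how many statistics must one know in order to learn something about an asymptotically normal Wiener functional?} The bound \eqref{tudor} does not answer it, because it tests the data only through Lipschitz functions. For example, let $\xi_i$ be independent standard normal variables and set
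\[
F_n=(2n)^{-1/2}\sum_{i=1}^n(\xi_i^2-1),\qquad \Y_n=(\xi_1,\ \xi_1+F_n/n).
\]
The right-hand side of \eqref{tudor} tends to zero, although $F_n$ is a function of $\Y_n$. To control the conditional law of $F$ given $\Y$, one needs a quantity such as
\[
\Delta_{TV}(F\mid\Y):=d_{TV}\big(\PP_{(F,\Y)},\PP_Z\otimes\PP_{\Y}\big).
\]
For polynomial vectors of fixed dimension, convergence in law improves to convergence in total variation under a nondegeneracy condition on the Malliavin matrix \cite{NNPo}; see \cite{KZ} for recent work on such conditions. We do not know of an earlier bound on $\Delta_{TV}$ which is uniform over nonlinear data, even for fixed $m$.

Our main result, Theorem \ref{main}, is such a bound. Let $F$ belong to the $p$th chaos, with $\E F^2=1$ and $\kappa=\E F^4-3$. Let $Y_1,\dots,Y_m$ be \emph{any} elements of the sum of the chaoses of order at most $d$, where $1\le d<p$. Then
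\begin{equation}\label{intro-main}
\Delta_{TV}(F\mid\Y)\le C_p\,\eta\log\Big(2+\frac m\eta\Big),\qquad \eta=\Big(m\,\kappa^{\frac{p-d}{p-1}}\Big)^{1/8}.
\end{equation}
So the fourth moment theorem remains true after conditioning on polynomially many statistics of lower order, observed without error. The expected Wasserstein distance between the conditional law of $F$ and $\PP_Z$ is at most $C_p\eta$, with no logarithm. The exponent $(p-d)/(p-1)$ is optimal for $d=1$. We do not know whether it is optimal for $d\ge2$.

If $d\ge p$, the data may contain $F$ itself. Even then, they cannot be informative about many functionals at once. For $K$ orthonormal elements of one chaos, with fourth cumulants at most $\kappa$, and for data of any fixed degree $d$, Theorem \ref{family} gives the inequality in \eqref{intro-main} on average over the family, with $\eta=(m/K+m\kappa)^{1/8}$ and a constant depending on $p$ and $d$.

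For the semilinear heat equation with Lipschitz drift and additive white noise, we obtain the following in Theorem \ref{she}. The data are $m$ polynomials of fixed degree in the values of the solution on a bounded window, independence is meant in total variation, and logarithmic factors are omitted.
\begin{itemize}
\item The error of the quartic variation estimator is asymptotically independent of any $o(N)$ linear statistics.
\item The part of this error which is not explained by the quadratic variation is asymptotically independent of any $o(N^{2/3})$ quadratic statistics, and of any $o(N^{1/3})$ cubic statistics.
\item If the estimator is computed at $K$ sites at mutual distance at least $N^{-1/2}$, then any $o(K)$ statistics of any fixed degree are asymptotically independent of the error at all but $o(K)$ of these sites.
\end{itemize}

The proof has three ingredients. First, $m$ polynomials of degree $d$ explain at most $C_dm$ of the total variance of the noise (Theorem \ref{budget}). We reduce this by a random projection to a volume estimate, which we prove with B\'ezout's theorem and the symplectic form. This estimate is in the spirit of Yomdin's quantitative Sard theorem \cite{Yo} and, for one polynomial, of the talweg argument of D'Acunto and Kurdyka \cite{DK}. Second, on a family of correlated copies of the noise, the gradient of $F$ takes many more directions than there are coefficients needed to describe $\Y$. This count is borrowed from the lower bounds for simultaneous messages in \cite{BGKL}. Third, we verify Stein's identity at every scale. We use small resamplings of the noise, as in \cite{NZ}, and at the finest scales we restrict polynomials to random circles, as in \cite{Ka}.

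Section 2 introduces the notation and two elementary lemmas. Section 3 bounds the variance explained by polynomial data. Section 4 contains the Stein--Malliavin inequality and the main theorems. Section 5 deals with the heat equation, first linear and then semilinear. The standard facts that we use are listed in the Appendix.

\section{Preliminaries}

\subsection{Polynomial data and two measures of dependence}\label{sec21}

Let $W$ be an isonormal process over a real separable Hilbert space $\HH$. We write $\Pol_d$ for the sum of the Wiener chaoses of orders $0,\dots,d$, and $\Pol_d(\HH)$ for its $\HH$-valued analogue. The norm of $L^r(\PP)$ is $\|\cdot\|_r$. Throughout, $Z\sim N(0,1)$ is independent of all other variables.

For an integrable $F$ and a random vector $\Y\in\R^m$, let $\PP_{F\mid\Y}$ be the conditional law of $F$. We use
\[
\Delta_{TV}(F\mid\Y)=\E\, d_{TV}(\PP_{F\mid\Y},\PP_Z),\qquad \Delta_W(F\mid\Y)=\E\, d_W(\PP_{F\mid\Y},\PP_Z).
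\]
The first is the quantity from the introduction, and the second dominates the left-hand side of \eqref{tudor}. Each has the form
\begin{equation}\label{dual}
\sup_h\ \E\big[h(F,\Y)-h(Z,\Y)\big].
\end{equation}
For $\Delta_{TV}$, the supremum runs over $h\in C_c^\infty(\R^{1+m})$ with $0\le h\le1$. For $\Delta_W$, it runs over $h(x,y)=\int_x^\infty g(t,y)dt$ with $g\in C_c^\infty(\R^{1+m})$ and $|g|\le1$, because $d_W$ is the $L^1$ distance between distribution functions. In particular, both quantities are lower semicontinuous under convergence in law of $(F,\Y)$.

This will allow us to work in finite dimension. Fix an orthonormal basis $(e_i)$ of $\HH$. The \emph{$\nu$th truncation} of an element of $\Pol_d$ is its conditional expectation given $X=(W(e_1),\dots,W(e_\nu))$. For an element of $\Pol_d(\HH)$ we also project its values on the span of $e_1,\dots,e_\nu$. Truncations are ordinary polynomials of degree at most $d$ in $X$. They have smaller $L^2$ norm, and they converge in every Sobolev--Malliavin norm as $\nu\to\infty$.

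\subsection{Correlated copies of the noise}

Let $W_1,\dots,W_k$ be independent copies of $W$. For a unit vector $\omega\in\R^k$, the process $W^\omega=\sum_i\omega_iW_i$ is again isonormal. For $f\in\HH^{\odot p}$ put
\[
v_f=D(-L)^{-1}I_p(f)=\sum_i I_{p-1}(f\otimes_1e_i)\,e_i .
\]

\begin{lemma}\label{contr}
For $f\in\HH^{\odot p}$, $g\in\HH^{\odot q}$ and unit vectors $\omega,\omega'$,
\begin{align}
\E\langle v_f(W^\omega),v_g(W^{\omega'})\rangle^2&\le C_{p,q}\sum_{r=1}^{p\wedge q}\langle\omega,\omega'\rangle^{2r-2}\|f\otimes_rg\|^2,\label{c1}\\
\operatorname{Var}\langle v_f,v_g\rangle&\le C_{p,q}\sum_{1\le r\le p\wedge q,\ 2r<p+q}\|f\otimes_rg\|^2.\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Regard $(W_1,\dots,W_k)$ as an isonormal process over $\R^k\otimes\HH$, so that $W^\omega(h)$ is its value at $\omega\otimes h$. The product formula gives
\[
\langle v_f(W^\omega),v_g(W^{\omega'})\rangle=\sum_{r=1}^{p\wedge q}(r-1)!\binom{p-1}{r-1}\binom{q-1}{r-1}\langle\omega,\omega'\rangle^{r-1}I_{p+q-2r}(h_r).
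\]
Here $h_r$ is obtained from $f\otimes_rg$ by tensoring its first $p-r$ arguments with $\omega$ and the others with $\omega'$. Thus $\|h_r\|=\|f\otimes_rg\|$, and both bounds follow from the isometry.
\end{proof}

If $\omega,\omega'$ are independent and uniform on the sphere, then
\begin{equation}\label{sphere}
\E\langle\omega,\omega'\rangle^{2j}\le (2j-1)!!\,k^{-j}.
\end{equation}

\begin{lemma}\label{resample}
Let $X_0,H$ be independent standard Gaussian vectors in $\R^\nu$, let $0<s\le1$, and put $X=\sqrt{1-s^2}X_0+sH$. Let $F:\R^\nu\to\R$ and $v:\R^\nu\to\R^\nu$ be polynomial of degree at most $q$. Then
\begin{align}
\big\|F(X)-F(X_0)-s\langle\nabla F(X_0),H\rangle\big\|_4&\le C_qs^2\|F\|_2,\label{r1}\\
\big\|s^{-1}\E[\langle v(X_0),H\rangle\mid X]-\delta(v)(X)\big\|_2&\le C_qs^2\|v\|_2.\label{r2}
\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\sqrt{1-s^2}$. For \eqref{r1} we may assume that $F$ is in the $j$th chaos, $j\ge1$. The components of $F(X)$ of orders zero and one in $H$ are $\rho^jF(X_0)$ and $\rho^{j-1}s\langle\nabla F(X_0),H\rangle$. The remainder has second moment $(1-\rho^{2j}-j\rho^{2j-2}s^2)\|F\|_2^2\le Cs^4\|F\|_2^2$. Since $1-\rho\le s^2$, we get \eqref{r1} in $L^2$, and then in $L^4$ by hypercontractivity.

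Let $v_\rho(X)=\E[v(X_0)\mid X]$. It is obtained by multiplying the $j$th chaos of $v$ by $\rho^j$. For $g\in C_c^\infty(\R^\nu)$, integration by parts in $H$ gives
\[
\E[\langle v(X_0),H\rangle g(X)]=s\,\E\langle v_\rho(X),\nabla g(X)\rangle=s\,\E[\delta(v_\rho)(X)g(X)].
\]
So the left-hand side of \eqref{r2} equals $\|\delta(v_\rho-v)\|_2\le C_qs^2\|v\|_2$.
\end{proof}

\section{The variance explained by polynomial data}

Conditioning a standard Gaussian vector on $m$ linear forms explains at most $m$ of its total variance. In this section we show that polynomials of fixed degree can improve on this only by a constant factor.

\subsection{A volume estimate}

\begin{lemma}\label{bezout}
Let $\Theta:\R^{l+r}\to\R^l$ and $P:\R^{l+r}\to\R^r$ be polynomial maps, whose components have degrees at most $d_1,\dots,d_{l+r}$, with $d_i\ge1$. Let $a$ be a regular value of $\Theta$ and let $E$ be a closed subset of the manifold $\Theta^{-1}(a)$. Then
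\[
\vol P(E)\le\int_E|dP_1\wedge\dots\wedge dP_r|\le d_1\cdots d_{l+r}\,\vol P(E).
\]
\end{lemma}

\begin{proof}
By the area formula, the integral equals $\int\#(E\cap P^{-1}(z))\,dz$. By Sard's theorem, for almost every $z$ all real solutions of the square system $\Theta=a$, $P=z$ are nondegenerate. By B\'ezout's theorem there are at most $d_1\cdots d_{l+r}$ of them.
\end{proof}

\begin{prop}\label{decode}
Let $1\le n<k$ and $d\ge1$. Let $Q:\R^k\to\R^n$ be polynomial of degree at most $d$, and let $T$ be uniform on the closed unit ball $B$ of $\R^k$. For every Borel map $\varphi:\R^n\to\R^k$ and every $r>0$,
\[
\PP\big(|T-\varphi(Q(T))|<r\big)\le(12d)^{k+2n}r^{k-n}.
\]
\end{prop}

\begin{proof}
Let $Q'$ be the $n\times k$ Jacobian matrix, $J=\det(Q'Q'^{\top})^{1/2}$, and let $b_j$ be the volume of the unit ball of $\R^j$. The map $\varphi$ is a limit of continuous maps, almost everywhere for the law of $Q(T)$. By Fatou's lemma we may therefore assume that it is continuous. Replacing $Q(t)$ by $Q(t)+\epsilon(t_1,\dots,t_n)$ and using Fatou's lemma again, we may also assume $J\not\equiv0$. Then $J>0$ almost everywhere.

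If $y\in Q(B)$ is a regular value of $Q$, put
\[
w(y)=\max\{1/J(t):\ t\in B,\ Q(t)=y\}.
\]
Otherwise put $w(y)=0$.

\emph{Step 1: the fibers.} On a submanifold of dimension $k-n$, the area element is at most $\sum_{|S|=k-n}|\bigwedge_{i\in S}dt_i|$. By Lemma \ref{bezout}, the part of a regular fiber of $Q$ inside a ball of radius $r$ thus has area at most $\binom knd^nb_{k-n}r^{k-n}$. The coarea formula and Sard's theorem give
\begin{equation}\label{coarea}
\vol\{t\in B:|t-\varphi(Q(t))|<r\}\le\binom kn d^n\,b_{k-n}\,r^{k-n}\int_{\R^n}w(y)\,dy.
\end{equation}

\emph{Step 2: the integral of $w$.} For $\lambda\in\R^n$ put $\xi(t,\lambda)=Q'(t)^\top\lambda\in\R^k$. Let $\Omega$ be the set of pairs $(y,\lambda)$ such that $y$ is a regular value of $Q$ and $|\xi(t,\lambda)|\le1$ for some $t\in B\cap Q^{-1}(y)$. For a fixed such $t$, the ellipsoid $\{\lambda:|\xi(t,\lambda)|\le1\}$ has volume $b_n/J(t)$. Hence
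\begin{equation}\label{omega}
b_n\int w(y)\,dy\le\vol\Omega .
\end{equation}

Consider the polynomial map $\Theta:\R^k\times\R^n\times\R^n\to\R^k$, of degree at most $2d$, given by
\[
\Theta(t,\lambda,\mu)=t+\tfrac12\nabla_t|\xi(t,\lambda)|^2-Q'(t)^\top\mu .
\]
Choose a regular value $a$ of $\Theta$ with $|a|\le1$. The set
\[
E=\{(t,\lambda,\mu):\ \Theta(t,\lambda,\mu)=a,\ |t-a|^2+|\xi(t,\lambda)|^2\le5\}
\]
is a closed subset of a manifold of dimension $2n$. If $(y,\lambda)\in\Omega$, the function $t\mapsto|t-a|^2+|\xi(t,\lambda)|^2$ attains its minimum on the manifold $Q^{-1}(y)$, and this minimum is at most $5$. At a minimizer, the Lagrange multiplier rule gives $\Theta(t,\lambda,\mu)=a$ for some $\mu$. So $\Omega$ is contained in the image of $E$ under $(t,\lambda,\mu)\mapsto(Q(t),\lambda)$, and
\[
\vol\Omega\le\int_E\Big|\bigwedge_{j=1}^n(d\lambda_j\wedge dQ_j)\Big|.
\]
Now $\sum_j\lambda_j\,dQ_j=\sum_i\xi_i\,dt_i$. Taking the exterior derivative and then the $n$th exterior power, we find
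\[
\bigwedge_{j=1}^n(d\lambda_j\wedge dQ_j)=\sum_{S\subset\{1,\dots,k\},\,|S|=n}\ \bigwedge_{i\in S}(d\xi_i\wedge dt_i).
\]
For each $S$, the map $(\xi_i,t_i)_{i\in S}$ sends $E$ into a ball of radius $\sqrt5$ of $\R^{2n}$, and each $\xi_i$ has degree at most $d$. Lemma \ref{bezout} yields
\begin{equation}\label{sympl}
\vol\Omega\le\binom kn(2d)^kd^n\,5^n\,b_{2n}.
\end{equation}

\emph{Step 3: conclusion.} We have $b_{2n}\le b_n^2$ and $b_nb_{k-n}\le2^{k/2}b_k$. By \eqref{coarea}--\eqref{sympl}, the probability in the statement is at most $(8\sqrt2)^k5^nd^{k+2n}r^{k-n}$.
\end{proof}

\subsection{The bound on Wiener space}

\begin{theorem}\label{budget}
There is a universal constant $C_0$ such that, for all $d,m\ge1$, all $\Y\in\Pol_d^m$ and every orthonormal basis $(e_i)$ of $\HH$,
\[
\sum_i\E\Big[\E[W(e_i)\mid\Y]^2\Big]\le C_0\,d^2\log(2d)\,m.
\]
\end{theorem}

\begin{proof}
The $i$th term equals $\sup_g\E[2W(e_i)g(\Y)-g(\Y)^2]$, where $g$ runs over the bounded continuous functions. It is thus lower semicontinuous in $\Y$, and it suffices to treat truncations. So let $\Y=Y(X)$, with $X$ standard Gaussian in $\R^\nu$ and $Y$ a polynomial map. We may assume $d\ge2$.

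Write $\E[X\mid\Y]=|\E[X\mid\Y]|\,e(\Y)$, where $e$ is Borel with values in the unit sphere, and put $\alpha=\langle X,e(\Y)\rangle$. Then $|\E[X\mid\Y]|=\E[\alpha\mid\Y]$, so that
\begin{equation}\label{alpha}
\E\big|\E[X\mid\Y]\big|^2\le\E\,\alpha_+^2 .
\end{equation}

Let $n=2m+1$ and $k=n+3n\lceil\log(12d)\rceil$. Let $T$ be uniform on the unit ball of $\R^k$, let $\omega=T/|T|$, and let $\Xi$ be an independent $\nu\times k$ matrix of independent standard normal variables. We realize $X$ as $\Xi\omega$. Given $T$, the matrix $\Xi(I-\omega\omega^\top)$ is independent of $X$. Therefore
\[
\Xi^\top e(\Y)=\alpha\omega+\zeta,
\]
where, given $(T,X)$, the vector $\zeta$ is standard Gaussian in $\omega^\perp$. In particular $|\zeta|^2\le2k$ with conditional probability at least $1/2$. On the event $\{\alpha>s,\ |\zeta|^2\le2k\}$, with $s>0$, the vector
\[
\widehat T=|T|\,\frac{\Xi^\top e(\Y)}{|\Xi^\top e(\Y)|}
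\]
satisfies $|T-\widehat T|<\sqrt{2k}/s$.

Let $Y^{(j)}$ be the homogeneous part of degree $j$ of $Y$. Let $d_0$ and $d_1$ be the largest even and odd integers not exceeding $d$. For fixed $\Xi$, the map
\[
Q(t)=\Big(|t|^2,\ \sum_{j\text{ even}}|t|^{d_0-j}Y^{(j)}(\Xi t),\ \sum_{j\text{ odd}}|t|^{d_1-j}Y^{(j)}(\Xi t)\Big)\in\R^n
\]
is polynomial of degree at most $d$. Moreover $Q(T)$ determines $|T|$ and $\Y=Y(\Xi\omega)$, hence also $\widehat T$. We apply Proposition \ref{decode} conditionally on $\Xi$. Since $(12d)^{3n}\le 3^{k-n}$, we get
\[
\PP(\alpha>s)\le2(12d)^{k+2n}\Big(\frac{\sqrt{2k}}s\Big)^{k-n}\le2\Big(\frac{s_0}s\Big)^{k-n},\qquad s_0=36\,d\sqrt{2k}.
\]
As $k-n\ge6$, integration gives $\E\alpha_+^2\le2s_0^2$. We conclude by \eqref{alpha}.
\end{proof}

\begin{remark}
No such bound holds uniformly in $d$. Indeed, the single variable $\sum_{i\le r}2^{-i}1_{\{W(e_i)>0\}}$ explains a variance $2r/\pi$, and it is a limit of polynomials.
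\end{remark}

\section{Asymptotic independence on Wiener chaos}

\subsection{A Stein--Malliavin bound which is uniform in the data}

\begin{theorem}\label{master}
Let $q,d,k,K,m\ge1$. For $1\le a\le K$, let $F_a\in\Pol_q$ and $v_a\in\Pol_q(\HH)$ have $L^2$ norms at most $2$. Let $\omega,\omega'$ be independent and identically distributed unit vectors of $\R^k$, independent of $W_1,\dots,W_k$. Put
\begin{align*}
\eps&=\frac1K\sum_{a=1}^K\Big(\E|F_a-\delta(v_a)|+\E|\langle v_a,DF_a\rangle-1|\Big),\\
\Lambda&=\frac1{K^2}\sum_{a,b=1}^K\E\langle v_a(W^\omega),v_b(W^{\omega'})\rangle^2,
\end{align*}
and let $\eta>0$ satisfy $\eta\ge\eps+(mk^{d-1}\Lambda)^{1/8}$. Then, for every $\Y\in\Pol_d^m$,
\begin{equation}\label{conclusion}
\frac1K\sum_{a=1}^K\Delta_W(F_a\mid\Y)\le C\eta,\qquad \frac1K\sum_{a=1}^K\Delta_{TV}(F_a\mid\Y)\le C\eta\log\Big(2+\frac m\eta\Big),
\end{equation}
where $C$ depends only on $q$ and $d$.
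\end{theorem}

The left-hand sides in \eqref{conclusion} are at most $3$, so we may assume $\eta\le1$. The quantities $\eps$ and $\Lambda$ converge under truncation. By Section \ref{sec21}, we may thus assume that $F_a$, $v_a$ and $\Y=Y(X)$ are polynomials in a standard Gaussian vector $X\in\R^\nu$.

In the rest of this subsection, $a$ is a uniform random index, independent of everything else, and we write $F=F_a$, $v=v_a$. Test functions $\psi(x,y)$ are allowed to depend on $a$, and $\psi'$ denotes the derivative in $x$. Constants depend only on $q$ and $d$. We let $\Pi(x)$ be the orthogonal projection on the span of $\nabla Y_1(x),\dots,\nabla Y_m(x)$.

The first lemma says that the data carry little information about the noise in the direction $v$.

\begin{lemma}\label{count}
Let $X_0,H_1,H_2$ be independent standard Gaussian vectors and $0<s\le1$. Put
\[
H=\frac{H_1+H_2}{\sqrt2},\qquad X=\sqrt{1-s^2}X_0+sH,\qquad \mathcal G=\sigma\big(a,X_0,H_1,Y(X)\big).
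\]
Then
\begin{equation}\label{count1}
\big\|\E[\langle v(X_0),H_2\rangle\mid\mathcal G]\big\|_2\le C\eta^2\qquad\text{and}\qquad\|\Pi(X)v(X)\|_2\le C\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Realize $X_0$ as $\Xi\omega$, where $\Xi$ is a standard Gaussian $\nu\times k$ matrix and $\Xi,\omega,a,H_1,H_2$ are independent. The matrix $S=\E[v(X_0)v(X_0)^\top\mid\Xi]$ satisfies $\E\|S\|_{HS}^2=\Lambda$. Suppose that $B$ is a symmetric matrix depending only on $(\Xi,H_1)$, with
\begin{equation}\label{B}
0\le B\le I,\qquad \tr B\le Cmk^{d-1}.
\end{equation}
Then $\|B\|_{HS}^2\le\tr B$, and so
\begin{equation}\label{trace}
\E\langle v(X_0),Bv(X_0)\rangle=\E\tr(BS)\le C\sqrt{mk^{d-1}\Lambda}\le C\eta^4.
\end{equation}

Expand $Y(\sqrt{1-s^2}\,\Xi\omega+sH)$ as a polynomial in $\omega$. The coefficients of degree $d$ depend only on $\Xi$. Collect the other coefficients in a vector $\Y^*$. It has at most $m(k+1)^{d-1}$ components and, for fixed $(\Xi,H_1)$, each is a polynomial of degree at most $d$ in $H_2$. Put
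\[
M=\E[H_2\mid\Xi,H_1,\Y^*],\qquad B=\E[MM^\top\mid\Xi,H_1].
\]
By Jensen's inequality and Theorem \ref{budget}, $B$ satisfies \eqref{B}. The $\sigma$-field generated by $(a,\omega,\Xi,H_1,\Y^*)$ contains $\mathcal G$. With respect to it, the conditional expectation of $\langle v(X_0),H_2\rangle$ is $\langle v(X_0),M\rangle$, whose second moment is the left-hand side of \eqref{trace}. This proves the first bound.

Each $\nabla Y_j(\Xi\omega)$ is a polynomial of degree at most $d-1$ in $\omega$, with coefficients in $\R^\nu$ that depend on $\Xi$. Let $B$ now be the projection on the span of all these coefficients. It satisfies \eqref{B}, and $\Pi(X_0)\le B$. Since $X$ and $X_0$ have the same law, \eqref{trace} gives the second bound.
\end{proof}

Next we obtain Stein's identity for test functions which vary at scale $\tau$ in $x$. The error does not depend on $\tau$, and no regularity in $y$ is needed.

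\begin{lemma}\label{scale}
Let $0<\tau\le1$. Let $\psi$ be Borel and $C^2$ in $x$, with $|\psi|\le\tau$, $|\psi'|\le1$ and $|\psi''|\le1/\tau$. Then
\[
\big|\E[\psi'(F,\Y)-F\psi(F,\Y)]\big|\le C\eta.
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{count} with $s=\eta\tau$. As before, $F$ and $\Y$ stand for $F(X)$ and $Y(X)$. Put
\[
\bar F=F(X_0),\quad \ell=\langle v(X_0),H\rangle,\quad \ell'=\langle\nabla F(X_0),H\rangle,\quad \Gamma=\langle v(X_0),\nabla F(X_0)\rangle.
\]
By \eqref{r2},
\[
\E[F\psi(F,\Y)]=s^{-1}\E[\ell\,\psi(F,\Y)]+O(\eps+s^2).
\]
By \eqref{r1} we have $\|F-\bar F\|_4\le Cs$. Together with Taylor's formula in $x$, \eqref{r1} also gives
\[
\big\|\psi(F,\Y)-\psi(\bar F,\Y)-s\ell'\psi'(\bar F,\Y)\big\|_2\le Cs^2/\tau.
\]
Hence
\begin{equation}\label{expand}
\E[F\psi(F,\Y)]=s^{-1}\E[\ell\,\psi(\bar F,\Y)]+\E[\ell\ell'\psi'(\bar F,\Y)]+O(\eta).
\end{equation}

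Since $H_1-H_2$ is independent of $(a,X_0,H)$, we have
\begin{align*}
\ell&=\sqrt2\,\E[\langle v(X_0),H_2\rangle\mid a,X_0,H],\\
\ell\ell'-\Gamma&=2\,\E[\langle v(X_0),H_2\rangle\langle\nabla F(X_0),H_1\rangle\mid a,X_0,H].
\end{align*}
The variables $\psi(\bar F,\Y)$ and $\psi'(\bar F,\Y)$ are functions of $(a,X_0,H)$. They are also $\mathcal G$-measurable, and so is $\langle\nabla F(X_0),H_1\rangle$. By \eqref{count1} and the Cauchy--Schwarz inequality,
\[
|\E[\ell\,\psi(\bar F,\Y)]|\le C\tau\eta^2=Cs\eta,\qquad |\E[(\ell\ell'-\Gamma)\psi'(\bar F,\Y)]|\le C\eta^2.
\]
Finally, $\E|\Gamma-1|\le\eps$ and $\E|\psi'(\bar F,\Y)-\psi'(F,\Y)|\le Cs/\tau=C\eta$. We insert these four estimates in \eqref{expand}.
\end{proof}

To reach the total variation distance, we must also rule out dependence at very fine scales.

\begin{lemma}\label{fine}
Let $\tau>0$, and let $\psi\in C^1(\R^{1+m})$ have bounded first derivatives, with $|\psi|\le\tau$ and $|\psi'|\le1$. Then
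\[
|\E\psi'(F,\Y)|\le C\big(\eta+m^2\tau\eta^{-2}\big).
\]
\end{lemma}

\begin{proof}
Put $\beta=|(I-\Pi)\nabla F|$, evaluated at $X$. We have $\langle v,\nabla F\rangle\le|\Pi v||\nabla F|+|v|\beta$. By Markov's inequality and \eqref{count1}, each of the events
\[
\{\langle v,\nabla F\rangle<1/2\},\qquad\{|\Pi v||\nabla F|>1/4\},\qquad\{|v|>1/\eta\}
\]
has probability at most $C\eta$. Therefore
\begin{equation}\label{nondeg}
\PP(\beta<\eta/4)\le C\eta.
\end{equation}

Let $r\le m$ be the maximal rank of $\Pi$. Since $Y$ is polynomial, we can renumber its components so that $\nabla Y_1,\dots,\nabla Y_r$ form a basis of the range of $\Pi$ almost everywhere. Take further independent standard Gaussian vectors $X'_1,\dots,X'_{r+1}$. Let $V_i$ denote the derivative at $t=0$ along the measure-preserving rotation
\[
(X,X_i')\longmapsto(X\cos t+X_i'\sin t,\ -X\sin t+X_i'\cos t).
\]
For a function $g$ of $X$ we have $V_ig=\langle\nabla g(X),X_i'\rangle$. Write $Vg=(V_ig)_i\in\R^{r+1}$.

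Let $w$ be the projection of $VF$ on the orthogonal complement of $VY_1,\dots,VY_r$. This complement is almost surely a line. Given $(a,X)$, the vector $VF$ is the sum of a linear combination of the $VY_j$ and of $\beta$ times a standard Gaussian vector independent of them. So $|w|$ has the conditional law of $\beta|Z|$. Define
\[
c=\frac{w}{\eta^4+|w|^2},\qquad\text{so that }|c|\le\eta^{-2}.
\]
Almost surely $\langle c,VY_j\rangle=0$ for all $j\le m$. With $g=\psi(F,\Y)$, the chain rule gives
\begin{equation}\label{chain}
\langle c,Vg\rangle=\psi'(F,\Y)\Big(1-\frac{\eta^4}{\eta^4+|w|^2}\Big).
\end{equation}
By \eqref{nondeg},
\begin{equation}\label{cut}
\E\frac{\eta^4}{\eta^4+|w|^2}\le C\eta+\E\frac{\eta^2}{\eta^2+Z^2/16}\le C\eta.
\end{equation}

By Cramer's rule, each $c_i$ is a quotient of two polynomials of degree at most $Cm$ in $(X,X'_1,\dots,X'_{r+1})$. Along almost every orbit of the $i$th rotation, it is thus a quotient of trigonometric polynomials of degree at most $Cm$. Being bounded by $\eta^{-2}$, it extends to a smooth periodic function of $t$. This function is constant or takes each value at most $Cm$ times in a period, so its total variation is at most $Cm\eta^{-2}$. Averaging over the orbit and integrating by parts in $t$, we obtain
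\[
|\E[c_iV_ig]|\le Cm\tau\eta^{-2}.
\]
It remains to sum over $i\le r+1$ and to use \eqref{chain} and \eqref{cut}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{master}]
For each value of $a$ choose a test function $h$ as in \eqref{dual}. Let $\psi(\cdot,y)$ be the bounded solution of Stein's equation
\[
\psi'(x,y)-x\psi(x,y)=h(x,y)-\E h(Z,y).
\]
We have to bound $\E[\psi'(F,\Y)-F\psi(F,\Y)]$. In the case of $\Delta_W$, we have $|\psi|,|\psi'|,|\psi''|\le2$, and Lemma \ref{scale} with $\tau=1$ gives the result.

In the case of $\Delta_{TV}$, we have $|\psi|,|\psi'|\le2$. The derivatives of $\psi$ in $y$ are bounded too, since they solve Stein's equation for the derivatives of $h$. Put $\psi_j(x,y)=\E\psi(x+2^{-j}Z,y)$. Then
\[
|\psi-\psi_j|\le2^{1-j},\qquad|\psi_j'|\le2,\qquad|\psi_j''|\le2^{1+j}.
\]
Take $J=\lceil\log_2(m^2\eta^{-3})\rceil$ and write
\[
\psi=\psi_0+\sum_{j=1}^J(\psi_j-\psi_{j-1})+(\psi-\psi_J).
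\]
Up to a universal factor, each of the first $J+1$ terms satisfies the assumptions of Lemma \ref{scale}, with $\tau=2^{-j}$. Each therefore contributes at most $C\eta$. By Lemma \ref{fine}, the last term contributes at most $C(\eta+m^22^{-J}\eta^{-2}+2^{-J})\le C\eta$. The total is at most $C\eta(J+2)$, which proves \eqref{conclusion}.
\end{proof}

\subsection{The fourth moment theorem given polynomial data}

For $f\in\HH^{\odot p}$ and $1\le d<p$, define
\[
\lambda_d(f)=\inf_{k\in\mathbb N,\,k\ge1}\ \sum_{r=1}^pk^{d-r}\|f\otimes_rf\|^2 .
\]
We can now prove the main result.

\begin{theorem}\label{main}
Let $1\le d<p$ and $m\ge1$. Let $F=I_p(f)$ with $\E F^2=1$, and put $\kappa=\E F^4-3$. For every $\Y\in\Pol_d^m$,
\[
\Delta_W(F\mid\Y)\le C_p\,\eta,\qquad\Delta_{TV}(F\mid\Y)\le C_p\,\eta\log\Big(2+\frac m\eta\Big),\qquad\text{where }\eta=\Big(m\,\kappa^{\frac{p-d}{p-1}}\Big)^{1/8}.
\]
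The same bounds hold with $\eta=\sqrt\kappa+(m\lambda_d(f))^{1/8}$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{master} with $K=1$, $v=v_f$ and $\omega$ uniform on the sphere. We have $\delta(v)=F$, $DF=pv$ and $\E\langle v,DF\rangle=1$. By \eqref{c2} and \eqref{fourth}, $\eps\le C\sqrt\kappa$. By \eqref{c1} and \eqref{sphere},
\[
k^{d-1}\Lambda\le C\sum_{r=1}^pk^{d-r}\|f\otimes_rf\|^2 .
\]
This proves the last assertion. Next, recall that $0<\kappa\le C_p$. Choosing $k=\lceil\kappa^{-1/(p-1)}\rceil$ and using \eqref{fourth}, we get
\[
\lambda_d(f)\le C\big(k^{d-1}\kappa+k^{d-p}\big)\le C\kappa^{\frac{p-d}{p-1}}.
\]
Since also $\sqrt\kappa\le C(m\kappa^{(p-d)/(p-1)})^{1/8}$, the first assertion follows.
\end{proof}

Note that
\begin{equation}\label{log}
\eta\log(2+m/\eta)\le\eta\log(2m)+\eta\log(1+1/\eta).
\end{equation}
So the total variation bound tends to zero as soon as $m\log^8(2m)\,\kappa^{(p-d)/(p-1)}\to0$. In the next result the degree of the data is not restricted by the order of the chaos.

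\begin{theorem}\label{family}
Let $p,d,m\ge1$. Let $F_1,\dots,F_K$ be orthonormal elements of the $p$th chaos, with $\E F_a^4-3\le\kappa$ for all $a$. Then \eqref{conclusion} holds for every $\Y\in\Pol_d^m$, with $C=C_{p,d}$ and
\[
\eta=\Big(\frac mK+m\kappa\Big)^{1/8}.
\]
\end{theorem}

\begin{proof}
Write $F_a=I_p(f_a)$, and take $v_a=v_{f_a}$, $k=1$ and $\omega=\omega'=1$ in Theorem \ref{master}. As above, $\eps\le C\sqrt\kappa$. For $1\le r<p$, \eqref{fourth} gives
\[
\|f_a\otimes_rf_b\|^2=\langle f_a\otimes_{p-r}f_a,\ f_b\otimes_{p-r}f_b\rangle\le C\kappa,
\]
while $f_a\otimes_pf_b=0$ for $a\ne b$. By \eqref{c1}, $\Lambda\le C(\kappa+1/K)$. We may assume $\kappa\le1$, and then $\eps\le C\eta$.
\end{proof}

\begin{remark}
We comment on the sharpness of these statements.

i) Theorem \ref{main} fails for $d\ge p$, as $\Y=F$ shows. For $d\ge p$, the term $m/K$ in Theorem \ref{family} gives the right threshold, as $\Y=(F_1,\dots,F_K)$ shows.

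ii) The variable $F=(p!\,n)^{-1/2}\sum_{i\le n}I_p(e_i^{\otimes p})$ has $\kappa=c_p/n$ and is a function of $n$ linear statistics. So the exponent $(p-d)/(p-1)$ cannot be replaced by a number larger than $1$, and it is optimal for $d=1$. Whether it can be replaced by $1$ for $d\ge2$ remains open. We make no claim of optimality for the power $1/8$ or for the logarithm.

iii) For every $d$, the version with $\lambda_d$ gives the exact threshold in some cases. Let $p=2d$ and $F=l^{-1/2}\sum_{j\le l}A_jB_j$, where the $A_j,B_j$ are copies of $(d!\,n)^{-1/2}\sum_{i\le n}I_d(e_i^{\otimes d})$ built on disjoint sets of basis vectors. Then $\kappa\le C/l$ and $\|f\otimes_df\|^2\le C/l$, while $\|f\otimes_rf\|\to0$ as $n\to\infty$ for $r\notin\{d,2d\}$. Taking $k=l$, we get $\lambda_d(f)\le C/l$ for large $n$. Thus $\Delta_W(F\mid\Y)\le C(m/l)^{1/8}$ for all $\Y\in\Pol_d^m$, whereas $2l$ polynomials of degree $d$ determine $F$.
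\end{remark}

\section{The viscosity parameter estimator: asymptotic independence from polynomial statistics}

As in \cite{CNT}, we consider the equation
\begin{equation}\label{spde}
\partial_tu=\frac\theta2\,\partial_x^2u+b(u)+\dot W,\qquad u(0,\cdot)=0,\qquad(t,x)\in[0,1]\times\R,
\end{equation}
where $\theta>0$, $b$ is globally Lipschitz and $\dot W$ is a space-time white noise. Here $\HH=L^2([0,1]\times\R)$. With $G(t,x)=(2\pi t)^{-1/2}e^{-x^2/2t}$, the mild solution is $u=u_0+u_1$, where
\begin{align*}
u_0(t,x)&=\int_0^t\!\int_\R G(\theta(t-s),x-y)\,W(ds,dy),\\
u_1(t,x)&=\int_0^t\!\int_\R G(\theta(t-s),x-y)\,b(u(s,y))\,dy\,ds.
\end{align*}
It is adapted and satisfies $\sup_{t,x}\E|u(t,x)|^2<\infty$; see \cite[Theorem 4.2.1]{DS}.

Let $V^{(q)}_{N,x}=\sum_{i=0}^{N-1}\big(u(\frac{i+1}N,x)-u(\frac iN,x)\big)^q$. The estimators of $\theta$ based on the quartic and on the quadratic variation are
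\[
\widehat\theta_{N,x}=\frac6{\pi V^{(4)}_{N,x}},\qquad\widetilde\theta_{N,x}=\frac{2N}{\pi\big(V^{(2)}_{N,x}\big)^2}.
\]
Put $\varrho(l)=\frac12\big(|l+1|^{1/2}+|l-1|^{1/2}-2|l|^{1/2}\big)$ and
\[
\sigma_4^2=\frac83\sum_{l\in\mathbb Z}\varrho(l)^4,\qquad\sigma^2=8\sum_{l\in\mathbb Z}\varrho(l)^2+\sigma_4^2 .
\]
We study the three sequences
\[
\overline\theta_{N,x}=\frac{\sqrt N}{\sigma\theta}\big(\widehat\theta_{N,x}-\theta\big),\qquad U_{N,x}=\frac{\sqrt N}\sigma\Big(\frac\theta{\widehat\theta_{N,x}}-1\Big),\qquad R_{N,x}=\frac{\sqrt N}{\sigma_4}\Big(\frac\theta{\widehat\theta_{N,x}}-\frac\theta{\widetilde\theta_{N,x}}\Big).
\]
The last two are polynomials of degree four in the observations. The variable $U_{N,x}$ is the renormalized quartic variation, and $R_{N,x}$ is what remains of it once the contribution of the quadratic variation has been removed.

The asymptotic variance $32\theta^2/3$ stated for $\widehat\theta_{N,x}$ in \cite{CNT} is the contribution of $l=0$ to $\sigma^2\theta^2$. The other terms come from the correlations between distinct increments, which do not vanish in the limit (see also \cite[Proposition 2]{BT}). For this reason we derive the covariance estimates below directly.

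\subsection{The linear stochastic heat equation}

In this subsection $b=0$, and constants may depend on $\theta$. Define $g_i^x\in\HH$ and $f_q^x\in\HH^{\odot q}$ by
\[
W(g_i^x)=\Big(\frac{\pi\theta N}2\Big)^{1/4}\Big(u_0\big(\tfrac{i+1}N,x\big)-u_0\big(\tfrac iN,x\big)\Big),\qquad f_q^x=\frac1{\sqrt N}\sum_{i=0}^{N-1}(g_i^x)^{\otimes q}.
\]

\begin{lemma}\label{kernels}
For $q,q'\in\{2,4\}$, and uniformly in $x,y\in\R$,
\begin{align}
\|f_q^x\|^2&=\sum_{l\in\mathbb Z}\varrho(l)^q+O(1/N),\qquad|\langle f_q^x,f_q^y\rangle|\le C(1+N|x-y|^2)^{-2},\label{k1}\\
\|f_q^x\otimes_rf_{q'}^y\|^2&\le C/N\qquad\text{if }1\le r\le q\wedge q'\text{ and }2r<q+q'.\label{k2}
\end{align}
Moreover, with errors measured in $L^2(\PP)$,
\begin{equation}\label{k3}
\sigma U_{N,x}=2I_2(f_2^x)+\tfrac13I_4(f_4^x)+O(N^{-1/2}),\qquad\sigma_4R_{N,x}=\tfrac13I_4(f_4^x)+O(N^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
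The semigroup property gives $\E[u_0(t,x)u_0(s,y)]=\frac12\int_{|t-s|}^{t+s}G(\theta w,x-y)\,dw$. Put $z=(x-y)\sqrt{N/\theta}$ and
\[
\Phi_z(w)=\frac14\int_0^ws^{-1/2}e^{-z^2/2s}ds,\qquad\varrho_z(l)=\Phi_z(|l+1|)+\Phi_z(|l-1|)-2\Phi_z(|l|).
\]
Then $\varrho_0=\varrho$, and taking increments in $t$ and $s$ yields
\[
\langle g_i^x,g_j^y\rangle=\varrho_z(i-j)+\varrho_z(i+j+1).
\]
We have $|\Phi_z''(w)|\le C(w+z^2)^{-3/2}$ and $\Phi_z(2)\le e^{-z^2/4}$. Hence $|\varrho_z(l)|\le C(1+|l|+z^2)^{-3/2}$ for all $l$, and
\begin{equation}\label{cov}
|\langle g_i^x,g_j^y\rangle|\le C(1+|i-j|+z^2)^{-3/2}.
\end{equation}

Now $\langle f_q^x,f_q^y\rangle=N^{-1}\sum_{i,j}\langle g_i^x,g_j^y\rangle^q$, so \eqref{cov} gives the second part of \eqref{k1}. The first part holds because the series $\sum_{i,j\ge0}(1+i+j)^{-3/2}(1+|i-j|)^{-3/2}$ and $\sum_l|l||\varrho(l)|^q$ converge.

The left-hand side of \eqref{k2} equals
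\[
\frac1{N^2}\sum_{i,j,i',j'}\langle g_i^x,g_j^y\rangle^r\langle g_{i'}^x,g_{j'}^y\rangle^r\langle g_i^x,g_{i'}^x\rangle^{q-r}\langle g_j^y,g_{j'}^y\rangle^{q'-r}.
\]
At least three of the four exponents are positive, and the corresponding factors link the four indices in a chain. By \eqref{cov}, the sum over three of the indices is bounded. This proves \eqref{k2}.

Finally, with $\xi_i=W(g_i^x)$,
\[
\frac\theta{\widehat\theta_{N,x}}=\frac1{3N}\sum_i\xi_i^4,\qquad\frac\theta{\widetilde\theta_{N,x}}=\Big(\frac1N\sum_i\xi_i^2\Big)^2.
\]
We expand these using $W(g)^2=I_2(g^{\otimes2})+\|g\|^2$ and $W(g)^4=I_4(g^{\otimes4})+6\|g\|^2I_2(g^{\otimes2})+3\|g\|^4$. Since $\|g_i^x\|^2-1=\varrho(2i+1)$ is summable, we obtain, in $L^2(\PP)$,
\[
\frac\theta{\widehat\theta_{N,x}}=1+\frac{2I_2(f_2^x)+\frac13I_4(f_4^x)}{\sqrt N}+O\Big(\frac1N\Big),\qquad\frac\theta{\widetilde\theta_{N,x}}=1+\frac{2I_2(f_2^x)}{\sqrt N}+O\Big(\frac1N\Big).
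\]
This is \eqref{k3}.
\end{proof}

\begin{prop}\label{linear}
Let $b=0$, $d\ge1$ and $\Y\in\Pol_d^m$. For $N$ large enough, the bounds \eqref{conclusion} hold, with a constant depending only on $d$ and $\theta$, in each of the following cases.
\begin{enumerate}
\item[(i)] $d=1$, $K=1$, $F_1=U_{N,x}$ and $\eta=(m/N)^{1/8}$.
\item[(ii)] $d\le3$, $K=1$, $F_1=R_{N,x}$ and $\eta=(m/N^{(4-d)/3})^{1/8}$.
\item[(iii)] $d$ is arbitrary, $K\le N$, $F_a=U_{N,x_a}$ with $|x_a-x_{a'}|\ge N^{-1/2}$ for $a\neq a'$, and $\eta=(m/K)^{1/8}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $F_a^0$ be the leading term of $F_a$ given by \eqref{k3}, and put $v_a=D(-L)^{-1}F_a^0$. Since $F_a-F_a^0\in\Pol_4$, both this difference and its Malliavin derivative are $O(N^{-1/2})$ in $L^2$. By \eqref{k1}, $\E(F_a^0)^2=1+O(1/N)$. So $F_a$ and $v_a$ have $L^2$ norms at most $2$ for large $N$. By \eqref{c2} and \eqref{k2}, we have $\eps\le CN^{-1/2}$ in Theorem \ref{master}.

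In cases (i) and (ii), the lowest chaos in $F_1^0$ has order $p=2$ and $p=4$, respectively. Take $\omega$ uniform on the sphere and $k=\lceil N^{1/(p-1)}\rceil$. By \eqref{c1}, \eqref{sphere} and \eqref{k2},
\[
\Lambda\le C\big(N^{-1}+k^{1-p}\big)\le C/N,\qquad\text{so}\qquad mk^{d-1}\Lambda\le CmN^{-\frac{p-d}{p-1}}.
\]
In case (iii), take $k=1$ and $\omega=\omega'=1$. By \eqref{c1}, \eqref{k1} and \eqref{k2},
\[
\Lambda\le\frac CN+\frac C{K^2}\sum_{a,a'}\big(1+N|x_a-x_{a'}|^2\big)^{-4}\le\frac CK.
\]
In all three cases $\eps+(mk^{d-1}\Lambda)^{1/8}\le C\eta$, and Theorem \ref{master} applies.
\end{proof}

\subsection{The semilinear stochastic heat equation}

When $b\ne0$, the values of $u$ are in general not Wiener polynomials. We return to the linear case by a change of measure, whose density can be absorbed into the data.

\begin{theorem}\label{she}
Let $u$ solve \eqref{spde}, and fix $A>0$ and $d\ge1$. For each $N$, let $\Y_N$ consist of $m=m(N)\ge1$ polynomials of degree at most $d$, with deterministic coefficients, in finitely many values of $u$ at deterministic points of $[0,1]\times[-A,A]$. Put $m_*=m\log^8(2m)$. The following hold as $N\to\infty$.
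\begin{enumerate}
\item[(i)] If $d=1$ and $m_*=o(N)$, then $\Delta_{TV}(\overline\theta_{N,x}\mid\Y_N)\to0$ for every $x\in[-A,A]$.
\item[(ii)] If $d\le3$ and $m_*=o(N^{(4-d)/3})$, then $\Delta_{TV}(R_{N,x}\mid\Y_N)\to0$ for every $x\in[-A,A]$.
\item[(iii)] Let $K=K(N)$, and let $x_1,\dots,x_K\in[-A,A]$ have mutual distances at least $N^{-1/2}$. If $m_*=o(K)$, then, whatever the value of $d$,
\[
\frac1K\sum_{a=1}^K\Delta_{TV}(\overline\theta_{N,x_a}\mid\Y_N)\to0.
\]
\end{enumerate}
Statements (i) and (iii) also hold with $U$ in place of $\overline\theta$.
\end{theorem}

\begin{proof}
\emph{Step 1: change of measure.} Since $\int|\partial_yG(\theta s,y)|dy\le Cs^{-1/2}$, the field $u_1$ has a spatial derivative, and $\sup_{t,x}\E(|u_1|^2+|\partial_xu_1|^2)<\infty$. Choose $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-A,A]$. Then $\chi u_1$ solves the heat equation with zero initial value and source
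\[
\phi=\chi\,b(u)-\theta\chi'\partial_xu_1-\frac\theta2\chi''u_1.
\]
This source is adapted and $\E\|\phi\|_{\HH}^2<\infty$. On $[0,1]\times[-A,A]$, the solution $u$ thus coincides with the linear solution driven by $\dot W+\phi$.

Set $\phi$ equal to zero from the time when $\int_0^t\int\phi^2$ reaches $n$. By Girsanov's theorem, the noise shifted by this stopped source has a law equivalent to that of $\dot W$. The stopped source equals $\phi$ with probability tending to one as $n\to\infty$. So the law of $\dot W+\phi$ has a density $\mathcal L$ with respect to that of $\dot W$. Consequently, on the window, the finite-dimensional laws of $u$ under $\PP$ are those of $u_0$ under $\mathcal L\,d\PP$.

\emph{Step 2: absorbing the density.} Fix $\gamma>0$. There are $h_1,\dots,h_l\in\HH$ and a bounded nonnegative function $\mathcal L'$ of $W(h_1),\dots,W(h_l)$ such that $\|\mathcal L-\mathcal L'\|_1\le\gamma$. Let $F$ be $U_{N,x}$ or $R_{N,x}$, with $|x|\le A$. Let $(F^\circ,\Y_N^\circ)$ be the pair $(F,\Y_N)$ computed from $u_0$ instead of $u$. For a Borel function $h$ with values in $[0,1]$,
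\[
\E\big[h(F,\Y_N)-h(Z,\Y_N)\big]=\E\big[\mathcal L\,\big(h(F^\circ,\Y_N^\circ)-h(Z,\Y_N^\circ)\big)\big].
\]
Replacing $\mathcal L$ by $\mathcal L'$ changes the right-hand side by at most $\gamma$. Therefore
\begin{equation}\label{transfer}
\Delta_{TV}(F\mid\Y_N)\le\gamma+\|\mathcal L'\|_\infty\,\Delta_{TV}\big(F^\circ\mid\Y_N^\circ,W(h_1),\dots,W(h_l)\big).
\end{equation}
The data on the right belong to $\Pol_d^{m+l}$, and $l$ and $\mathcal L'$ do not depend on $N$ or $x$. In case (iii), $K\le2A\sqrt N+1\le N$ for large $N$. By Proposition \ref{linear} and \eqref{log}, the last term of \eqref{transfer} tends to zero, after averaging over the sites in case (iii). Since $\gamma$ is arbitrary, the assertions about $U$ and $R$ follow.

\emph{Step 3: the estimator.} We have $\overline\theta_{N,x}=\varphi_N(U_{N,x})$ with $\varphi_N(z)=-z/(1+\sigma z/\sqrt N)$. Hence
\[
\Delta_{TV}(\overline\theta_{N,x}\mid\Y_N)\le\Delta_{TV}(U_{N,x}\mid\Y_N)+d_{TV}(\PP_{\varphi_N(Z)},\PP_Z).
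\]
The density of $\varphi_N(Z)$ converges pointwise to that of $Z$. By Scheff\'e's lemma, the last term tends to zero.
\end{proof}

\begin{remark}
i) Up to the logarithm, the condition in (i) is sharp, because $N$ observations determine $\widehat\theta_{N,x}$. So is the condition in (iii) when $d\ge4$, because the $K$ quartic variations determine the $K$ estimators.

ii) Convergence of $\Delta_{TV}$ to zero implies the $K$, $DK$, $K_1$ and $DK_1$ notions of asymptotic independence introduced in \cite[Section 5]{CNT}. In particular, (i) gives Kolmogorov independence of the estimator from $o(N/\log^8N)$ observations in the semilinear case.

iii) By \eqref{k3}, statement (i) cannot hold for $d=2$: the quadratic variation predicts part of the error. Statement (ii) says that the remaining part cannot be predicted by any function of $o(N^{2/3}/\log^8N)$ quadratic statistics, such as empirical autocovariances or periodogram ordinates.
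\end{remark}

\section{Appendix: Tools from Malliavin calculus and Stein's method}

The facts on Wiener chaos below can be found in \cite{NP}. The multiple integral $I_p$ satisfies $\E I_p(f)^2=p!\|f\|^2$ for $f\in\HH^{\odot p}$, and integrals of different orders are orthogonal. The integral of a nonsymmetric kernel is that of its symmetrization, which has a smaller norm. If $f\otimes_rg$ denotes the contraction of $r$ arguments, the product formula reads
\[
I_p(f)I_q(g)=\sum_{r=0}^{p\wedge q}r!\binom pr\binom qrI_{p+q-2r}(f\otimes_rg).
\]
We denote by $D$ the Malliavin derivative, by $\delta$ its adjoint, and by $L=-\delta D$ the Ornstein--Uhlenbeck operator, which acts as multiplication by $-p$ on the $p$th chaos. For centered $F\in\Pol_q$, the field $v=D(-L)^{-1}F$ satisfies $\delta(v)=F$, $\E\langle v,DF\rangle=\E F^2$ and $\|v\|_2\le\|F\|_2$.

On $\Pol_q$ and $\Pol_q(\HH)$, all $L^r$ norms with $1\le r<\infty$ are equivalent (hypercontractivity), and $D$ and $\delta$ are bounded. The constants involved do not depend on $\HH$. If $F=I_p(f)$ with $p\ge2$ and $\E F^2=1$, then $\kappa=\E F^4-3$ satisfies $0<\kappa\le C_p$ and, by \cite[Lemma 5.2.4]{NP},
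\begin{equation}\label{fourth}
C_p^{-1}\kappa\le\sum_{r=1}^{p-1}\|f\otimes_rf\|^2\le C_p\,\kappa.
\end{equation}

Finally, let $\psi$ be the bounded solution of $\psi'(x)-x\psi(x)=h(x)-\E h(Z)$. By \cite[Lemma 2.4]{CGS}, we have $|\psi|,|\psi'|\le2$ if $0\le h\le1$, and $|\psi|,|\psi'|,|\psi''|\le2$ if $|h'|\le1$.

\end{document}
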